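# Learning with Dissimilarity-Biased Complementary Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementary label names a class to which an observation does **not** belong. Yu, Liu, Gong and Tao argued that annotators prefer classes that are dissimilar to the true one and classes that they know well. They also found in experiments that biased labels are easier to learn from than uniform ones. We ask whether those two preferences can produce such a gain. We draw the complementary label with probability proportional to familiarity times dissimilarity, and determine the least possible *price*, the number of complementary labels needed in place of one true label. With $c$ classes, uniform labels have price of order $c$. We prove three results. (1) For deterministic true labels, the optimal price has order $c$ for ultrametrics, $c^{2/3}$ for tree metrics, $(\log c)^{2/\max(p,2)}$ for $\ell_p$ distances, and $1$ for general metrics. (2) For arbitrary true labels, tree metrics lose their whole advantage, while general metrics keep it. (3) For Euclidean distances and excess risk $\varepsilon$, the optimal price is $\min\{c,\varepsilon^{-2}\log c\}$ up to a factor $O(\log(1/\varepsilon))$. All lower bounds hold for every learner, every dimension and every choice of familiarities.

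## 1 Introduction

Choosing the correct class from a long list is slow, while rejecting one wrong class is fast. Ishida et al. [1] therefore proposed to learn from such rejections, called complementary labels. Each rejection says little, however. If the rejected class is uniform among the $c-1$ wrong ones, about $c$ complementary labels do the work of one true label.

Yu et al. [2] pointed out that annotators do not choose uniformly, for two reasons. One is dissimilarity: an image of the digit 3 invites "not 1" more than "not 8". The other is familiarity: people name the classes they know. In the experiments of [2], and later of Mai et al. [3], bias helps greatly. But the transition matrices in those experiments are not required to come from any distance between classes. It is thus unclear whether the causes that motivate the biased model can account for its benefit.

We study the direct model of these two causes,
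$$P(\bar Y=j\mid Y=i)\ \propto\ b_jD_{ij},$$
where $Y$ is the true label, $\bar Y$ is the complementary label, $b_j$ is the familiarity of class $j$, and $D_{ij}$ is the dissimilarity of classes $i$ and $j$. The true class is never rejected, because $D_{ii}=0$. Dissimilarities are commonly represented by taxonomies (ultrametrics), by additive trees, or by points in a normed space [4, 5]. For each geometry, we ask how low the price of a true label can be.

The answers are below, up to constant factors. The entries marked $*$ are tight up to a further factor $\log(1/\varepsilon)$.

| Dissimilarity | Deterministic labels | Arbitrary labels, excess risk $\varepsilon$ |
|---|---|---|
| ultrametric | $c$ | $c$ |
| tree metric | $c^{2/3}$ | $c$ |
| $\ell_p$ distance with $1\le p\le2$, or squared Euclidean | $\log c$ | $\min\{c,\varepsilon^{-2}\log c\}$ $*$ |
| $p$-th power of an $\ell_p$ distance, $2<p<\infty$ | $(\log c)^{2/p}$ | $\min\{c,\varepsilon^{-2}\log c\}^{2/p}$ $*$ |
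| arbitrary metric | $1$ | $1$ |

For deterministic labels, the $\ell_p$ entries hold for every fixed power of the distance.

A taxonomy therefore never improves on uniform labels by more than a constant factor. A Euclidean embedding can improve on them exponentially, but cannot remove the dependence on $c$. When the true labels are random, its advantage shrinks with $\varepsilon$ and ends near $\varepsilon=c^{-1/2}$.

## 2 Related Work

**Learning with complementary labels.** Unbiased risk estimators for the uniform setting appear in [1, 6]. Yu et al. [2] treat general transition matrices by forward correction and bound the surrogate risk. Their bound does not compare class geometries. Mai et al. [3] support sparse biases with a Fano bound in terms of the conditional entropy of $Y$ given $\bar Y$, which does not involve the sample size. The closest result is that of Lin and Lin [7], who bound the classification error through the least distance between two rows of the transition matrix. We determine how large the Hellinger version of this distance can be in each geometry, and we also treat random true labels, for which it no longer suffices. We know of no earlier minimax analysis of dissimilarity-driven bias.

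**Learning with corrupted labels.** Upper and lower bounds for a given corruption are studied in [8], and separation conditions in [9]. Our Lemmas 1–3 are variants of standard arguments: likelihood ratios, Assouad's method, the median of means, and the Hellinger modulus of [10]. The contribution of this paper lies in the geometric estimates of Section 5.

**Geometry of $\ell_p$.** The Schatten exponent behind Lemma 5 is familiar from the theory of nuclear operators on $L_p$ [11]. Lemma 6 adapts Alon's tensor-power argument [12] from subspaces to ellipsoids. One of our constructions follows the idea of Hadamard response in local privacy [13].

## 3 Problem Setup

Let $c\ge3$ and $[c]=\{1,\dots,c\}$. A *dissimilarity* is a symmetric $c\times c$ matrix $D$ that is zero on the diagonal and positive elsewhere. Given a positive probability vector $b$, put
$$Q_{ij}=\frac{b_jD_{ij}}{Z_i},\qquad Z_i=\sum_jb_jD_{ij}.\tag{1}$$
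As in [2], we assume $P(\bar Y=j\mid X,Y=i)=Q_{ij}$. The learner knows $Q$ and observes $n$ independent copies of $(X,\bar Y)$. The risk of a classifier is $R(f)=P(f(X)\ne Y)$.

We consider four families of dissimilarities:

- $\mathcal U$, the ultrametrics;
- $\mathcal T\supset\mathcal U$, the path distances between $c$ vertices of a tree with positive edge lengths;
- $\mathcal L_{p,\alpha}$, the matrices $\|x_i-x_j\|_p^\alpha$ with distinct $x_i$ in any finite dimension, where $1\le p<\infty$ and $\alpha>0$;
- $\mathcal M$, all metrics.

Each family contains the equilateral dissimilarity, which with uniform $b$ gives uniform complementary labels.

Fix an integer $d\ge1$ and $0<\varepsilon\le1/128$. Let $n_1(Q)$ be the least $n$ such that, for every feature space and every class $\mathcal F$ of at most $2^d$ classifiers, some learner satisfies
$$\mathbb E R(\hat f)-\min_{f\in\mathcal F}R(f)\le\varepsilon$$
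for all distributions of $(X,Y)$. The output need not lie in $\mathcal F$. Define $n_0(Q)$ in the same way for *deterministic labels*, meaning that $Y=f^*(X)$ for some $f^*\in\mathcal F$. With true labels, $n_0$ has order $d/\varepsilon$ and $n_1$ has order $d/\varepsilon^2$. The optimal *prices* of a family $\mathcal D$ are accordingly
$$\Pi_0(\mathcal D)=\inf_{D\in\mathcal D,\,b}\frac{n_0(Q)}{d/\varepsilon},\qquad \Pi_1(\mathcal D)=\inf_{D\in\mathcal D,\,b}\frac{n_1(Q)}{d/\varepsilon^2}.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$ and $\alpha$. We write $Q_i$ and $D_i$ for rows, and $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ for the Hellinger distance.

## 4 Methodology

This section reduces both sample complexities to properties of the rows of $Q$. The lemmas hold for every stochastic matrix and are proved in Appendix A.

### 4.1 Learning with Deterministic Labels

Let $h(Q)=\min_{i\ne l}H(Q_i,Q_l)$.

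**Lemma 1.** *We have $n_0(Q)\asymp d/(\varepsilon h(Q)^2)$. The upper bound is attained by minimizing $-\sum_t\log Q_{f(X_t),\bar Y_t}$ over $\mathcal F$.*

This objective is the modified cross-entropy loss of [2], applied to hard classifiers.

### 4.2 Learning with Arbitrary Labels

A *$(\beta,V)$-decoder* for $Q$ is a family $w_1,\dots,w_c\in\mathbb R^c$ such that, for all $i$ and $l$,
$$|(Qw_i)_l-1(i=l)|\le\beta,\qquad \sum_jQ_{lj}w_i(j)^2\le V.$$
For example, $w_i(j)=1-(c-1)1(j=i)$ is a $(0,c)$-decoder for uniform complementary labels.

**Lemma 2.** *If $Q$ has a $(1/4,V)$-decoder, then $h(Q)^2\ge1/(16V)$. If it has an $(\varepsilon/4,V)$-decoder, then $n_1(Q)\lesssim Vd/\varepsilon^2$.*

**Lemma 3.** *If $\eta,\eta'$ are probability vectors with $\|\eta-\eta'\|_\infty\ge32\varepsilon$, then*
$$n_1(Q)\gtrsim\frac{d}{\varepsilon^2}\cdot\frac{\|\eta-\eta'\|_\infty^2}{H^2(Q^\top\eta,Q^\top\eta')}.$$

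## 5 Separation of the Transition Probabilities

We now find how well the rows of (1), and their mixtures, can be separated.

### 5.1 Trees

Classes that are consecutive in a depth-first order have rows close to a single line segment. This gives the following bounds, proved in Appendix B.

**Lemma 4.** *For every $b$:*

*(a) if $D\in\mathcal T$, then $h(Q)^2\lesssim c^{-2/3}$;*

*(b) if $D\in\mathcal T$, then some row is within Hellinger distance $O(c^{-1/2})$ of a mixture of two other rows;*

*(c) if $D\in\mathcal U$, then $h(Q)^2\le68/(c-1)$.*

### 5.2 Normed Spaces

In $\ell_p$ the dimension is unrestricted, so a volume argument cannot be applied to the points. It can be applied to their distance profiles, many of which lie in a thin ellipsoid. By a *$p$-ellipsoid* in a Euclidean space we mean a set that, in some orthonormal basis, has the form
$$\mathcal E(s)=\{(s_kz_k)_k:\|z\|_2\le1\},\qquad s_1\ge s_2\ge\dots\ge0,\quad\sum_ks_k^p\le1.$$

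**Lemma 5.** *Let $p\ge2$, let $x_i$ and $y_j$ be finitely many points of a finite-dimensional $\ell_p$ space, and let $\nu$ be a probability vector indexed by $j$. Define*
$$a_i(j)=\theta_i\theta'_j\,\frac{\|x_i-y_j\|_p^p}{(1+\|x_i\|_p^p)(1+\|y_j\|_p^p)},\qquad|\theta_i|,|\theta'_j|\lesssim1.$$
*Then at least half of the $a_i$ lie in an $O(1)$-multiple of a $p$-ellipsoid in $L_2(\nu)$.*

**Lemma 6.** *Let $p\ge2$ and $N\ge10$, and let $a_1,\dots,a_N$ lie in a $p$-ellipsoid.*

*(a) Two of them are at distance $O((\log N)^{-1/p})$.*

*(b) For $0<\beta\le1/2$ there is $v\in\mathbb R^N$ with $\sum_lv_l=0$, $\|v\|_1=1$, $\|v\|_\infty\ge\beta/2$ and*
$$\Big\|\sum_lv_la_l\Big\|\lesssim\|v\|_\infty\,\min\Big\{N,\frac{\log N}{\beta^2\log(1/\beta)}\Big\}^{-1/p}.$$

The proofs are in Appendices C and D. Appendix E transfers these bounds to $Q$, allowing for uneven familiarities and for points at very different scales. The result is the next lemma.

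**Lemma 7.** *Let $p\ge2$. For every $b$:*

*(a) if $D\in\mathcal L_{p,\alpha}$, then $h(Q)^2\lesssim(\log c)^{-2/p}$;*

*(b) if $D\in\mathcal L_{p,p}$, there are probability vectors $\eta,\eta'$ with $\|\eta-\eta'\|_\infty\ge32\varepsilon$ and*
$$H(Q^\top\eta,Q^\top\eta')\lesssim\|\eta-\eta'\|_\infty\,\min\Big\{c,\frac{\log c}{\varepsilon^2\log(1/\varepsilon)}\Big\}^{-1/p}.$$

### 5.3 Matching Configurations

Dissimilarity alone suffices for the upper bounds on the price. The constructions are in Appendix F.

**Lemma 8.** *Let $b$ be uniform and $0<\beta\le1/4$.*

*(a) Some $D\in\mathcal T$ has $h(Q)^2\gtrsim c^{-2/3}$.*

*(b) Some $D\in\mathcal M$ admits a $(0,O(1))$-decoder. For $p>2$, some $D\in\mathcal L_{p,p}$ admits a $(0,O(c^{2/p}))$-decoder.*

*(c) For $\alpha\le2$, some $D\in\mathcal L_{2,\alpha}$ admits a $(\beta,O(\beta^{-2}\log c))$-decoder.*

*(d) For $p\ge2$ and $\alpha>0$ there is a constant $K$ with the following property. If $\beta=1/4$, or if $p>2$ and $\beta\ge K\sqrt{(\log c)/c}$, then some $D\in\mathcal L_{p,\alpha}$ admits a $(\beta,O((\beta^{-2}\log c)^{2/p}))$-decoder.*

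## 6 Convergence Analysis

We combine Sections 4 and 5. Put $q=\max(p,2)$.

Two classical facts reduce $p<2$ to $p=2$. For $0<\alpha\le p\le2$, every matrix $\|x_i-x_j\|_p^\alpha$ is a matrix of squared Euclidean distances [14]. Also, every finite Euclidean set embeds isometrically in a finite-dimensional $\ell_p$ space [15]. For $1\le p\le2$ it follows that
$$\mathcal L_{2,\alpha}\subset\mathcal L_{p,\alpha}\subset\mathcal L_{2,2\alpha/p},\qquad\text{and}\qquad\mathcal L_{p,\alpha}\subset\mathcal L_{2,2}\ \text{ if }\alpha\le p.\tag{2}$$

**Theorem 1.** *For all $1\le p<\infty$ and $\alpha>0$,*
$$\Pi_0(\mathcal U)\asymp c,\qquad\Pi_0(\mathcal T)\asymp c^{2/3},\qquad\Pi_0(\mathcal L_{p,\alpha})\asymp(\log c)^{2/q},\qquad\Pi_0(\mathcal M)\asymp1.$$

*Proof.* By Lemma 1, each price has the order of $\inf h(Q)^{-2}$. The lower bounds follow from Lemma 4(a,c), from Lemma 7(a) with (2), and from $h^2\le2$. For the upper bounds, use Lemma 8(a) for $\mathcal T$. For the other families, apply Lemma 2 to the uniform decoder and to the decoders of Lemma 8(b,d), again using (2). ∎

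**Theorem 2.** *We have $\Pi_1(\mathcal U)\asymp\Pi_1(\mathcal T)\asymp c$ and $\Pi_1(\mathcal M)\asymp1$. If $\alpha=p$, or if $\alpha\le p\le2$, then*
$$\min\Big\{c,\frac{\log c}{\varepsilon^2\log(1/\varepsilon)}\Big\}^{2/q}\lesssim\Pi_1(\mathcal L_{p,\alpha})\lesssim\min\Big\{c,\frac{\log c}{\varepsilon^2}\Big\}^{2/q}.$$

*Proof.* For the lower bounds, apply Lemma 3 to the mixtures of Lemma 4(b), to two distinct point masses, and to the mixtures of Lemma 7(b) with (2), respectively.

The upper bounds follow from Lemma 2 with $\beta=\varepsilon/4$. The uniform decoder gives $O(c)$ in every family, and Lemma 8(b) gives $O(1)$ in $\mathcal M$. For $p\le2$, use Lemma 8(c) and (2). For $p>2$, use Lemma 8(b) and (d). Outside the range of (d) we have $\varepsilon^{-2}\log c\gtrsim c$, so (b) suffices there. ∎

**Remark.** For Euclidean distances, Theorem 2 gives a sample complexity of $d\min\{\varepsilon^{-4},c\varepsilon^{-2}\}$ up to logarithmic factors. Even if the embedding is chosen for the given sample size, the worst-case excess risk thus decays only like $(d/n)^{1/4}$ until $n$ is about $c^2d$. There it meets the rate $\sqrt{cd/n}$ of uniform labels.

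## 7 Discussions

**Bounds through $Q^{-1}$.** The Euclidean gain is invisible to the operator norm of $Q^{-1}$. If $D\in\mathcal L_{2,2}$, then $D$ is negative semidefinite on vectors with sum zero, and $Q$ is similar to a matrix congruent to $D$. Hence the eigenvalues of $Q$ other than $1$ are nonpositive. They sum to $-1$, since the trace is zero. Whenever $Q^{-1}$ exists, its norm is therefore at least $c-1$, the value for uniform labels.

**Scope.** The prices are best-case over configurations and worst-case over hypothesis classes and distributions. A particular embedding may cost more, and a particular task may cost less. The upper bounds assume that $Q$ is known and ignore computation. The lower bounds also apply when $Q$ must be estimated. The ultrametric results cover every strictly increasing transformation of the distance that fixes zero, since such transformations preserve $\mathcal U$.

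**Remaining gaps.** The factor $\log(1/\varepsilon)$ in Theorem 2 is the one that separates Alon's rank bound [12] from random constructions. We have not determined $\Pi_1(\mathcal L_{p,\alpha})$ for the other pairs $(p,\alpha)$, which include $\alpha=1$ with $p>2$.

## 8 Conclusion

We have determined how much a preference for dissimilar and familiar classes can help in learning from complementary labels. Familiarity does not improve any of the rates found here, while the geometry of the classes moves the price between $1$ and $c$. Taxonomies give no gain, and additive trees give one for deterministic labels but none for arbitrary labels. Euclidean embeddings give an exponential gain that fades as the required accuracy increases.

## Appendix A. Proofs of Lemmas 1–3

We use the standard inequalities
$$H^2\le\|P-P'\|_1\le2H,\qquad H^2\le\sum_j\frac{(P_j-P'_j)^2}{P_j+P'_j}\le2H^2.\tag{3}$$
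Also, $H^2$ is jointly convex, subadditive over products, and nonincreasing under Markov kernels.

We use Assouad's argument in the following form. Suppose that distributions are indexed by $d$ bits, and that flipping any bit changes the law of one example by $H^2<1/(4n)$. The law of the sample then changes by less than $1/2$ in total variation. Under the uniform prior, any learner therefore misses each bit with probability greater than $1/4$.

*Proof of Lemma 1.* Write $h=h(Q)$. For one example, the square root of the likelihood ratio of $f$ to $f^*$ has mean
$$\mathbb E\sum_j\sqrt{Q_{f(X),j}Q_{f^*(X),j}}\le1-R(f)h^2/2.$$
Markov's inequality and a union bound give $P(R(\hat f)>s)\le2^de^{-nsh^2/2}$. Integration yields $\mathbb ER(\hat f)\le4d/(nh^2)$.

For the lower bound, let classes $i,l$ attain $h$. Take $d$ points of mass $8\varepsilon/d$, each labeled freely by $i$ or $l$. Put the remaining mass on a point with a fixed label. A flip changes one example by $H^2=8\varepsilon h^2/d$. If $n<d/(32\varepsilon h^2)$, the average risk exceeds $2\varepsilon$. ∎

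*Proof of Lemma 2.* For $i\ne l$, Cauchy–Schwarz gives
$$\tfrac12\le(Qw_i)_i-(Qw_i)_l\le2\sqrt V\,H(Q_i,Q_l),$$
which is the first claim.

For the second, the score $w_{f(X)}(\bar Y)$ has variance at most $V$ and mean within $\varepsilon/4$ of $1-R(f)$. Split the sample into $2d$ blocks of size $m$, and maximize the median of the block averages over $\mathcal F$. By Chebyshev's inequality, the median for a given $f$ deviates from the mean by more than $s\sqrt{V/m}$ with probability at most $4^ds^{-2d}$. This happens for some $f$ with probability at most $\min\{1,8/s^2\}$. The expected largest deviation is thus at most $6\sqrt{V/m}$, and the expected excess risk is at most $\varepsilon/2+12\sqrt{V/m}$. Take $m=\lceil576V/\varepsilon^2\rceil$. ∎

*Proof of Lemma 3.* Put $v=\eta-\eta'$, $a=\|v\|_\infty$ and $s=H(Q^\top\eta,Q^\top\eta')$. Exchanging $\eta$ and $\eta'$ if needed, choose $i,l$ with $v_i=a$ and $v_l\le0$. Add a total mass of $3/4$ to coordinates $i$ and $l$ of $(\eta+\eta')/8$, so as to obtain a probability vector $\xi$ with $\xi_i=\xi_l\ge3/8$. Let $t=32\varepsilon/a\le1$ and $\xi^\pm=\xi\pm tv/8$.

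These are probability vectors whose other coordinates are at most $1/4$. Class $i$ is best under $\xi^+$ and class $l$ is best under $\xi^-$, each by a margin of at least $4\varepsilon$. Since $\xi^++\xi^-\ge(\eta+\eta')/4$, (3) gives
$$H^2(Q^\top\xi^+,Q^\top\xi^-)\le t^2s^2/2.$$
Let $X$ be uniform on $d$ points, give each point the posterior $\xi^+$ or $\xi^-$, and take $\mathcal F=\{i,l\}^d$. If $n<d/(2t^2s^2)$, the average excess risk exceeds $\varepsilon$. ∎

## Appendix B. Proof of Lemma 4

For a function $f$ on $[c]$, write $b(f)=\sum_jb_jf(j)$. If $f\ge0$ is nonzero, let $[f]$ be the probability vector $b_jf(j)/b(f)$. In particular $Q_i=[D_i]$. The inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$ gives
$$H^2([f],[g])\le\frac{4\,b((\sqrt f-\sqrt g)^2)}{b(f)}\le\frac{4\,b(|f-g|)}{b(f)}.\tag{4}$$
Here and in Appendix E we rescale $D$ so that $\min_iZ_i=1$, and we let $o$ be a class attaining the minimum.

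Root the tree at $o$. Put $r_i=D_{oi}$, so that $b(r)=1$. Let $G_i(j)$ be the depth of the last common ancestor of $i$ and $j$. Then
$$D_{ij}=r_i+r_j-2G_i(j).$$
Number the classes in depth-first order. For each $j$ and $s$, the set $\{i:G_i(j)\ge s\}$ is an interval. Moreover $0\le G_i(j)\le r_j$. Hence
$$\sum_{i<c}b(|G_{i+1}-G_i|)\le2.\tag{5}$$

Let $2\le k\le c$. There are at least $c/(2k)$ disjoint blocks of $k$ consecutive classes. By (5), one block $I$ satisfies $b(\max_{i\in I}G_i-\min_{i\in I}G_i)\le4k/c$. For $i\in I$ set
$$f_i(j)=r_i+r_j-2\min_{l\in I}G_l(j)\ge D_{ij}.$$
By (4), $H^2(Q_i,[f_i])\le32k/c$. The functions $f_i$ differ by constants. If $f$ is the smallest of them, then $[f_i]=\lambda_ib+(1-\lambda_i)[f]$ for some $\lambda_i\in[0,1]$.

(a) Comparison with two Bernoulli distributions gives
$$H([f_i],[f_l])\le|\arcsin\sqrt{\lambda_i}-\arcsin\sqrt{\lambda_l}|.$$
For some pair in $I$ this is $O(1/k)$. Thus $h^2\lesssim k/c+k^{-2}$, and we take $k=\lceil c^{1/3}\rceil$.

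(b) Take $k=3$. One of the three vectors $[f_i]$ is a mixture of the other two. The claim follows from the triangle inequality for $H$ and the joint convexity of $H^2$.

(c) Represent the ultrametric by its dendrogram. Follow the path from $o$ to the top, and at each vertex visit the hanging subtrees before continuing. In this depth-first order, $\delta_i=r_{i+1}-r_i\ge0$. By (4),
$$H^2(Q_{i+1},[D_i+\delta_i])\le8\,b(|G_{i+1}-G_i|).$$
Since $|D_{ij}-r_i|\le r_j$, we have $\|Q_i-b\|_1\le2/Z_i$ and $Z_i\ge\max(1,r_i-1)\ge(1+r_i)/3$. Therefore
$$H^2(Q_i,[D_i+\delta_i])\le\frac{\delta_i}{Z_i+\delta_i}\|Q_i-b\|_1\le18\Big(\frac1{1+r_i}-\frac1{1+r_{i+1}}\Big).$$
Summing and using (5) gives $\sum_{i<c}H^2(Q_i,Q_{i+1})\le2(16+18)=68$. ∎

## Appendix C. Proof of Lemma 5

Let $N$ be the number of points $x_i$, and define $r$ by $1/r=1/2+1/p$. For a kernel $k$, let $T(k)$ be the matrix with entries $N^{-1/2}k(i,j)\nu_j^{1/2}$. We first show that $\|T(a)\|_{S_r}\lesssim1$, where $\|\cdot\|_{S_r}$ is the $\ell_r$ norm of the singular values. The factors $\theta_i,\theta'_j$ act as bounded diagonal matrices and can be ignored.

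**Bilinear kernels.** Let $f_i$ and $g_j$ lie in the unit balls of complex $\ell_p$ and $\ell_{p'}$, where $1/p+1/p'=1$. Put $k(i,j)=\sum_mf_i(m)g_j(m)$. We claim that $\|T(k)\|_{S_r}\le1$.

For $0\le\operatorname{Re}z\le1$, define $k_z$ by keeping all phases and replacing the nonzero moduli by $|f_i(m)|^{pz/2}$ and $|g_j(m)|^{p'(1-z/2)}$. Then $k_{2/p}=k$.

- If $\operatorname{Re}z=0$, then $|k_z|\le1$, so $\|T(k_z)\|_{S_2}\le1$.
- If $\operatorname{Re}z=1$, then $T(k_z)$ is a product of two matrices of Frobenius norm at most one, so $\|T(k_z)\|_{S_1}\le1$.

The three-lines theorem for Schatten norms [16] says that a bounded analytic matrix function with these boundary bounds has $S_r$ norm at most one at $z=\vartheta$, where $1/r=(1-\vartheta)/2+\vartheta$. Taking $\vartheta=2/p$ proves the claim. The same argument works with $p$ and $p'$ exchanged.

**Decomposing the distance.** For real $s,t\ne0$, homogeneity lets us write
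$$|s-t|^p=|s|^p+|t|^p+\big(|s|^{p-1}|t|+|s||t|^{p-1}\big)\,F_\sigma(\log|s/t|),\qquad\sigma=\operatorname{sign}(st),$$
where
$$F_\sigma(\zeta)=\frac{(1-\sigma u)^p-1-u^p}{u+u^{p-1}},\qquad u=e^{-|\zeta|}.$$
If $p=2$, then $F_\sigma$ is constant. If $p>2$, then $F_\sigma$ is continuously differentiable, and both $F_\sigma+\sigma p$ and its derivative are $O(u^{\min(1,p-2)})$. Both lie in $L_2(\mathbb R)$, so $F_\sigma+\sigma p$ has an integrable Fourier transform. In either case there are finite complex measures $\mu_0,\mu_1$, depending only on $p$, such that
$$F_\sigma(\log|s/t|)=\int|s|^{\mathrm i\omega}|t|^{-\mathrm i\omega}\,d\mu_0(\omega)+\operatorname{sign}(s)\operatorname{sign}(t)\int|s|^{\mathrm i\omega}|t|^{-\mathrm i\omega}\,d\mu_1(\omega).$$

Now sum over coordinates, noting that the cross term vanishes when $st=0$. This expresses $\|x_i-y_j\|_p^p-\|x_i\|_p^p-\|y_j\|_p^p$ as an integral of bilinear kernels against a measure of total variation $O(1)$. In each kernel the coordinatewise moduli of the two vectors are $(|x_i|,|y_j|^{p-1})$ or $(|x_i|^{p-1},|y_j|)$. After division by $1+\|x_i\|_p^p$ and $1+\|y_j\|_p^p$, these vectors lie in the required unit balls. The two remaining terms become bounded kernels of rank one. Hence $\|T(a)\|_{S_r}\lesssim1$.

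**The ellipsoid.** Let $\tau_1\ge\tau_2\ge\cdots$ be the nonzero singular values of $T(a)$, and put $A=\sum_k\tau_k^r\lesssim1$. In the corresponding orthonormal basis of the span of the $a_i$, the $k$-th coordinate $a_{i,k}$ has mean square $\tau_k^2$ over $i$. Put $s_k^2=2A\tau_k^{2-r}$. The mean of $\sum_ka_{i,k}^2/s_k^2$ is $1/2$, so at least half of the $a_i$ lie in the ellipsoid with semi-axes $s_k$. Since $(2-r)p/2=r$, we have $\sum_ks_k^p=(2A)^{p/2}A\lesssim1$. ∎

## Appendix D. Proof of Lemma 6

Fix an integer $t\ge1$, adding zero semi-axes if the dimension is below $t$. Put $\delta=t^{-1/p}$. Since $s_k\le k^{-1/p}$, the first $t$ coordinates of the points lie in the ellipsoid with semi-axes $k^{-1/p}\ge\delta$. By comparison of volumes, that ellipsoid is covered by at most $3^t(t^t/t!)^{1/p}\le5^t$ balls of radius $\delta$.

Define $\tilde s_k=\delta$ for $k\le t$ and $\tilde s_k=s_k$ for $k>t$. The most populated ball gives a set $S$ with
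$$|S|\ge N5^{-t},\qquad a_l-a_{l'}\in\sqrt8\,\mathcal E(\tilde s)\ \ (l,l'\in S),\qquad\max_k\tilde s_k^p\le\frac1t,\qquad\sum_k\tilde s_k^p\le2.\tag{6}$$

(a) Take $t=\lfloor\log_5(N/2)\rfloor$. Then $S$ contains two points, and they are within $\sqrt8\,t^{-1/p}$ of each other.

(b) If $N\ge10\beta^{-2}$, let $t$ be the largest integer with $(10\beta^{-2})^t\le N$, and put $m=\lfloor\beta^{-2t}\rfloor$. Otherwise put $t=1$ and $m=\lfloor N/10\rfloor$. In both cases,
$$m\le\beta^{-2t},\qquad m+1\le N5^{-t},\qquad tm^{1/t}\gtrsim M:=\min\Big\{N,\frac{\log N}{\beta^2\log(1/\beta)}\Big\}.$$
Relabel $m+1$ points of $S$ as $a_0,\dots,a_m$, and put $u_l=a_l-a_0$. Suppose that $\sigma>0$ satisfies
$$\|v\|_\infty\le\beta\|v\|_1+\sigma\Big\|\sum_{l=1}^mv_lu_l\Big\|\qquad\text{for all }v\in\mathbb R^m.\tag{7}$$
We show that $\sigma\gtrsim M^{1/p}$.

By the Hahn–Banach theorem, applied to each functional $v\mapsto v_i$, there are vectors $w_i$ with $\|w_i\|\le\sigma$ and $|\langle u_l,w_i\rangle-1(i=l)|\le\beta$. The $m\times m$ matrix $B_{li}=\langle u_l,w_i\rangle^t=\langle u_l^{\otimes t},w_i^{\otimes t}\rangle$ then satisfies
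$$\operatorname{tr}B\ge m2^{-t},\qquad\|B\|_{S_2}^2\le m4^t+m^2\beta^{2t}\le2m4^t.$$

In the space of symmetric tensors, $u_l^{\otimes t}$ lies in the ellipsoid with semi-axes $8^{t/2}\tilde s^\mu$, where $\tilde s^\mu=\prod_k\tilde s_k^{\mu_k}$ and $\mu$ runs over multi-indices of degree $t$. By (6),
$$\sum_\mu(\tilde s^\mu)^p\le(2/t)^t\prod_k(1-t\tilde s_k^p/2)^{-1}\le(2e^2/t)^t.$$
Let $J=\lfloor m/(8\cdot16^t)\rfloor$. All but the $J$ longest semi-axes are at most
$$\rho=8^{t/2}\big(8\cdot16^t(2e^2/t)^t/m\big)^{1/p}.$$
Splitting off those $J$ directions gives $B=B'+B''$, with $\operatorname{rank}B'\le J$ and $\|B''\|_{S_1}\le m\rho\sigma^t$. The first $J$ singular values of $B$ sum to at most $\sqrt J\|B\|_{S_2}\le m2^{-t}/2$. The others sum to at most $\|B''\|_{S_1}$. Comparison with the trace gives $\rho\sigma^t\ge2^{-t-1}$. Taking $t$-th roots,
$$\sigma\gtrsim(tm^{1/t})^{1/p}\gtrsim M^{1/p}.$$

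Consequently (7) fails for some $v$ when $\sigma$ is a small enough constant times $M^{1/p}$. Append the coordinate $v_0=-\sum_{l\ge1}v_l$, which at most doubles $\|v\|_1$. Extend by zeros and normalize to obtain the required vector. ∎

## Appendix E. Proof of Lemma 7

For bounded $c$, both claims follow from $H^2\le2$, with two point masses in (b). Assume that $c$ is large. We use the notation and scaling of Appendix B, and $\|\cdot\|$ denotes the $\ell_p$ norm.

**(a)** Put $L=\log c$ and $r_i=\|x_i-x_o\|$, so that $b(r^\alpha)=1$.

*Remote classes.* Let $\Lambda=L^{1/\min(\alpha,1)}$ and suppose that $r_i\ge\Lambda$. If $\alpha\le1$, then $|D_{ij}-r_i^\alpha|\le r_j^\alpha$. If $\alpha>1$, then $|D_{ij}-r_i^\alpha|\lesssim r_i^{\alpha-1}r_j+r_j^\alpha$ and $b(r)\le1$. In both cases (4) gives $H^2(b,Q_i)\lesssim1/L$. If there are two such classes, we are done. We may thus assume that at least $c-1$ classes have $r_i<\Lambda$.

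*A common scale.* For each of these classes, let $t_i$ be the least number of the form $2^kL^{-1/\alpha}$, $k\ge0$, such that the closed ball of radius $t_i$ about $x_i$ has $b$-mass at least $1/L$. The ball of radius $2^{1/\alpha}$ about $x_o$ has mass at least $1/2$. Thus $t_i\le2(\Lambda+2^{1/\alpha})$, and $t_i$ takes $O(\log L)$ values. Define
$$\tilde D_i(j)=\max\{\|x_i-x_j\|,t_i/2\}^\alpha.$$
If $t_i=L^{-1/\alpha}$, then $b(\tilde D_i-D_i)\le1/L\le Z_i/L$. Otherwise the ball of radius $t_i/2$ has mass below $1/L$. In that case $b(\tilde D_i-D_i)\le(t_i/2)^\alpha/L$ and $Z_i\ge(t_i/2)^\alpha/2$. Either way, (4) gives
$$H^2(Q_i,[\tilde D_i])\lesssim1/L.\tag{8}$$

Let $t$ be the most frequent value of $t_i$. Averaging over a point drawn from $b$ shows that some point lies in at least a $1/L$ fraction of the corresponding balls. We obtain a set $S$ of at least $\sqrt c$ classes, all with $t_i=t$ and all within distance $t$ of that point. Translate and rescale so that the point is the origin and $t=1$. This changes neither $Q_i$ nor $[\tilde D_i]$.

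*Comparison with Lemma 5.* For $i\in S$, put
$$\kappa_j=(1+\|x_j\|^p)^{1/p},\qquad\nu=[\kappa^\alpha],\qquad a_i(j)=\|x_i-x_j\|^p/\kappa_j^p.$$
Then
$$\tilde D_i(j)=\kappa_j^\alpha\max\{a_i(j),(2\kappa_j)^{-p}\}^{\alpha/p}.$$
Since $\|x_i\|\le1$, the maximum lies in $[5^{-p},2^p]$. On this interval $u\mapsto u^{\alpha/(2p)}$ is Lipschitz and bounded below. The first inequality in (4) therefore gives
$$H([\tilde D_i],[\tilde D_l])\lesssim\|a_i-a_l\|_{L_2(\nu)}.$$
By Lemmas 5 and 6(a), the right side is $O(L^{-1/p})$ for two distinct classes in $S$. Together with (8) and $p\ge2$, this proves (a).

**(b)** Put $x_o=0$. The triangle inequality and $Z_i\ge Z_o=1$ give $Z_i\asymp1+\|x_i\|^p$, and hence $b(Z)\asymp1$. Let $\nu=[Z]$. The symmetry of $D$ gives $Q^\top\nu=\nu$. The functions
$$a_i(j)=\frac{Q_{ij}}{\nu_j}=\frac{b(Z)\,D_{ij}}{Z_iZ_j}$$
have the form required in Lemma 5. Apply Lemma 6(b) to $\lceil c/2\rceil$ of them that lie in the ellipsoid, with $\beta=64\varepsilon$, and extend $v$ by zeros.

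Let $v^+$ and $v^-$ be the positive and negative parts of $v$. Then $\eta=\nu/2+v^+$ and $\eta'=\nu/2+v^-$ are probability vectors with $\|\eta-\eta'\|_\infty=\|v\|_\infty\ge32\varepsilon$. Since $Q^\top\eta+Q^\top\eta'\ge\nu$, (3) gives
$$H(Q^\top\eta,Q^\top\eta')\le\Big\|\sum_lv_la_l\Big\|_{L_2(\nu)}.$$
The bound of Lemma 6(b) completes the proof. ∎

## Appendix F. Proof of Lemma 8

For bounded $c$, uniform complementary labels satisfy every claim. Assume that $c$ is large.

**(a)** Put $k=\lceil c^{1/3}\rceil$ and split the classes into groups of size between $k$ and $2k$. Give each group a hub, joined to a common root by an edge of length $2$. Join the $s$-th class of a group to its hub by an edge of length $s/k$, and write $\lambda_i\le2$ for this length at class $i$. For $i\ne j$,
$$D_{ij}=\lambda_i+\lambda_j+4\cdot1(i,j\text{ lie in different groups}),$$
and $Z_i\asymp1$.

Suppose that $i$ and $l$ lie in different groups, with $Z_i\ge Z_l$. Every $j$ in the group of $i$ has $Q_{ij}\le\frac23Q_{lj}$ and $Q_{lj}\asymp1/c$. Hence $H^2(Q_i,Q_l)\gtrsim k/c$.

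Suppose that they lie in the same group, with $\delta=\lambda_i-\lambda_l\ge1/k$. For $j$ outside that group, both entries have order $1/c$, and
$$\frac{Q_{ij}}{Q_{lj}}=\frac{Z_l}{Z_i}\Big(1+\frac{\delta}{4+\lambda_l+\lambda_j}\Big).$$
A constant fraction of these $j$ have $\lambda_j\le1/3$, and a constant fraction have $\lambda_j\ge2/3$. Every ratio on the first set exceeds every ratio on the second by at least a constant times $\delta$. On one of the two sets, all ratios are therefore at distance $\gtrsim\delta$ from $1$. Hence $H^2(Q_i,Q_l)\gtrsim k^{-2}$. Both bounds have order $c^{-2/3}$.

**(b)** Balister et al. [17] proved that for every $c\ge3$ there are signs $g(0),\dots,g(c-1)$ with $|\sum_tg(t)z^t|\asymp\sqrt c$ for all $|z|=1$, with absolute constants. Put $G_{ij}=g(i+j\bmod c)$. This matrix is symmetric and is a row permutation of a circulant. All its singular values have order $\sqrt c$, and the all-ones vector $\mathbf 1$ is an eigenvector.

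For $\mathcal M$, put $\gamma=1$ and $D_{ij}=3-G_{ij}\in\{2,4\}$ for $i\ne j$. This is a metric.

For $\mathcal L_{p,p}$, put $\gamma=c^{-1/p}$, $x_i(i)=1$, and $x_i(k)=\gamma G_{ik}$ for $k\ne i$. Then, for $i\ne j$,
$$D_{ij}=2(1-\gamma G_{ij})^p+2^{p-1}\big(1-(G^2)_{ij}/c\big)+O(1/c).$$

Since $G_{ij}=\pm1$, in both cases
$$D=A\mathbf 1\mathbf 1^\top-BG+E,\qquad A\asymp1,\quad B\asymp\gamma,\quad\|E\|_{\rm op}\lesssim1.$$
As $\gamma\sqrt c\to\infty$, it follows that $\|D^{-1}\|_{\rm op}\lesssim1/(\gamma\sqrt c)$. Let $w_i$ be the $i$-th column of $D^{-1}$ multiplied by $\sum_jD_{ij}\asymp c$. Then $(Qw_i)_l=1(i=l)$. Since $Q_{lj}\lesssim1/c$, the second moments are $O(\|w_i\|_2^2/c)=O(\gamma^{-2})$.

**(c)** Identify the classes with $\mathbb Z_c$ and put $m=\lceil4\beta^{-2}\log c\rceil$. Hoeffding's inequality for independent uniform frequencies shows that there are $k_1,\dots,k_m\in\mathbb Z_c$ for which
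$$g(t)=\frac1m\sum_{s=1}^m\cos(2\pi k_st/c)$$
satisfies $|g(t)|\le\beta$ for all $t\ne0$. Take $x_j=m^{-1/2}(e^{2\pi\mathrm ik_sj/c})_s\in\mathbb C^m=\mathbb R^{2m}$. Then $D_{ij}$ is proportional to $\psi(i-j)$, where
$$\psi=(1-g)^{\alpha/2}=1-\sum_{n\ge1}\kappa_ng^n,\qquad\kappa_n\ge0,\quad\sum_n\kappa_n=1,\quad\kappa_1=\alpha/2.$$

Write $\hat f(k)=c^{-1}\sum_tf(t)e^{-2\pi\mathrm ikt/c}$. All powers of $g$ have nonnegative Fourier coefficients. Hence $|\hat\psi(k)|\ge\frac\alpha2\hat g(k)$ for $k\ne0$. Also $\hat\psi(0)\asymp1$.

Define $w$ by $\hat w=\hat\psi(0)\hat g/\hat\psi$ on the support of $\hat g$, and $\hat w=0$ elsewhere. Then $w$ is real and has at most $2m$ nonzero coefficients, each $O(1)$. With $w_i(j)=w(j-i)$, we have $(Qw_i)_l=g(l-i)$. By $Q_{lj}\lesssim1/c$ and Parseval's identity, the second moments are $O(m)$.

**(d)** Let $K\ge1$ be a large constant, on which the implied constants below do not depend. For large $c$, both cases of the statement have $\beta\ge K\sqrt{(\log c)/c}$. Put
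$$m=\lceil K\beta^{-2}\log c\rceil\le c,\qquad\gamma=m^{-1/p}\ge m^{-1/2}.$$
Draw independent uniform $\sigma_i\in\{\pm1\}^m$ and $k_i\in[m]$. Let $x_i$ equal $\sigma_i(k_i)$ in coordinate $k_i$ and $\gamma\sigma_i(k)$ in every other coordinate $k$. Let $y$ be an independent point of the same kind, with signs $\tau$ and special coordinate $k$. Define
$$u_0=2+2^{p-1},\qquad\Delta(x,y)=\|x-y\|_p^\alpha-u_0^{\alpha/p},\qquad\phi_i(y)=-\sigma_i(k)\tau(k).$$

*Expectations over $y$.* Fix $x_l$. Given $k\ne k_l$, the two special coordinates contribute $2+O(\gamma)$ to $\|x_l-y\|_p^p$. The others contribute $2^p/m$ times a $\mathrm{Binomial}(m-2,1/2)$ variable. The event $k=k_l$ has probability $1/m\le\gamma^2$. Hence
$$|\Delta|\lesssim1,\qquad\mathbb E_y\Delta(x_l,y)^2\lesssim\gamma^2.$$

For $k\ne k_l$, changing $\tau(k)$ from $\sigma_l(k)$ to $-\sigma_l(k)$ increases $\|x_l-y\|_p^p$ by $(1+\gamma)^p-(1-\gamma)^p\ge2\gamma$. The new value lies in $[1,2^{p+1}]$. Therefore
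$$\mathbb E[\Delta(x_l,y)\tau(k)\mid k]=-g_0\,\sigma_l(k),\qquad\gamma\lesssim g_0\lesssim1.$$
By symmetry under signed permutations, $g_0$ depends on neither $x_l$ nor $k$. It follows that
$$\mathbb E_y[\Delta(x_l,y)\phi_i(y)]=g_0\langle\sigma_i,\sigma_l\rangle/m+O(1/m).$$

*Concentration.* Put $\zeta=\sqrt{(\log c)/c}$ and $\bar\phi_i=c^{-1}\sum_j\phi_i(x_j)$. Given $x_i$ and $x_l$, the points $x_j$ with $j\notin\{i,l\}$ are independent copies of $y$. The indices $j\in\{i,l\}$ contribute $O(1/c)$ to each average below. By the Hoeffding and Bernstein inequalities and a union bound, with positive probability all $i,l$ satisfy
$$\frac{|\langle\sigma_i,\sigma_l\rangle|}m\lesssim\sqrt{\frac{\log c}m}\ \ (i\ne l),\qquad|\bar\phi_i|\lesssim\zeta,\qquad\Big|\frac1c\sum_j\Delta(x_l,x_j)\Big|\lesssim\gamma,$$
and
$$\frac1c\sum_j\Delta(x_l,x_j)\phi_i(x_j)=g_0\frac{\langle\sigma_i,\sigma_l\rangle}m+O\Big(\frac1m+\gamma\zeta+\zeta^2\Big).$$
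Fix such points. For large $K$ and $c$ they are distinct, and $Z_l=u_0^{\alpha/p}+O(\gamma)\asymp1$.

*The decoder.* Set $w_i(j)=(Z_i/g_0)(\phi_i(x_j)-\bar\phi_i)$. Then $w_i(j)^2\lesssim m^{2/p}$. Since $\sum_jw_i(j)=0$, we may replace $D_{lj}$ by $\Delta(x_l,x_j)$ in the numerator of $(Qw_i)_l$. This gives
$$|(Qw_i)_l-1(i=l)|\lesssim\sqrt{\frac{\log c}m}+\zeta+\frac{\zeta^2}\gamma.$$
For large $c$ we have $\zeta\le\gamma$. For $p>2$ this follows from $\gamma\ge c^{-1/p}$, and for $\beta=1/4$ it follows from $m=\lceil16K\log c\rceil$. The right side is thus $O(\beta/\sqrt K)$, which is at most $\beta$ for a large enough $K$. ∎
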